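# Optimal Oracle Trade-offs for Minimax Optimization: Linear Convergence at the True Dual Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_x\max_y f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y)$, where $f_1$ is smooth and strongly convex, $g_1$ is smooth and convex, and $f_2,g_2$ are accessed through proximal maps. Li and Li proved that their method iDAPG converges linearly when the smooth part of the dual objective is strongly convex. We assume only quadratic growth of the dual objective, use the actual smoothness of the dual, and count the five oracles separately. We give two methods, each of which improves on iDAPG and has no logarithmic overhead. We then prove that, whenever the dual smoothness lies in its natural range, the oracle budget of every randomized method dominates that of one of the two, up to an absolute constant. Thus the optimal numbers of gradients and of matrix products are in general not attainable together, and no intermediate trade-off exists. In the two-oracle model of Li and Li, the characterization holds for all parameter values.

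**Index Terms:** Minimax optimization, oracle complexity, lower bounds, accelerated algorithms, linear convergence.

## I. Introduction

**Table I.** Oracle complexities for (P1), omitting absolute constants and the factor $\log(1/\epsilon)$. The numbers $a,b,c,s$ are defined in (1), and $s\le b$.

| Method | Additional assumptions | $\nabla f_1$ | $\mathrm{prox}_{f_2}$ | $B,B^\top$ | $\nabla g_1$ | $\mathrm{prox}_{g_2}$ |
|---|---|---|---|---|---|---|
| ABPD-PGS [2] | $g_1$ strongly convex | $a+b+c$ | $a+b+c$ | $a+b+c$ | $a+b+c$ | $a+b+c$ |
| [3], [4] | $f_2=g_1=0$, $B$ of full row rank | $b+\kappa_B$ | – | $b+\kappa_B$ | – | $b+\kappa_B$ |
| Sliding [5] | $f_2=g_2=0$; $g_1$ strongly convex or a spectral condition on $B$ | $a$ | – | $b$ | $c$ | – |
| iDAPG [1] | $\psi+g_1$ strongly convex | $a(b+c)^\dagger$ | $a(b+c)^\dagger$ | $b+c$ | $b+c$ | $b+c$ |
| **RMM-P** | Assumption 2 | $a$ | $a+b$ | $b$ | $c$ | $s+c$ |
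| **RMM-D** | Assumption 2 | $as$ | $as$ | $s$ | $c$ | $s+c$ |

Here $\kappa_B$ is the condition number of $BB^\top$, and $\dagger$ marks an extra logarithm of the problem parameters. If $b\le as$, every method needs at least one of the last two rows in full (Theorem 2).

This paper concerns the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \mathcal L(x,y)=f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y).\tag{P1}$$
All four functions are convex, $f_1$ is $L_x$-smooth and $\mu_x$-strongly convex, $g_1$ is $L_y$-smooth, and $\|B\|\le\sigma$. Write $f=f_1+f_2$ and $g=g_1+g_2$. The dual problem is to minimize
$$\Phi=\psi+g,\qquad \psi(y)=f^*(-B^\top y).$$
Let $L_\psi$ be a smoothness constant of $\psi$ and $\mu$ a quadratic growth constant of $\Phi$. Our bounds involve
$$a=\sqrt{\frac{L_x}{\mu_x}},\qquad b=\frac{\sigma}{\sqrt{\mu_x\mu}},\qquad c=\sqrt{\frac{L_y}{\mu}},\qquad s=\sqrt{\frac{L_\psi}{\mu}}.\tag{1}$$

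Problem (P1) covers regularized risk minimization and linearly constrained optimization. The choice $L_\psi=\sigma^2/\mu_x$, for which $s=b$, is always valid, but it can be very pessimistic. If $f$ is quadratic with Hessian $H$, the best $L_\psi$ is the norm of the Schur complement $BH^{-1}B^\top$. If $f-\frac{\rho}{2}\|B\cdot\|^2$ is convex, one may take $L_\psi=1/\rho$, however small $\mu_x$ is.

Li and Li [1] observed that several known conditions for linear convergence all make $\psi+g_1$ strongly convex. Under this hypothesis, their main result [1, Theorem 3] gives the iDAPG row of Table I. Sharper bounds are known in special cases: a strongly convex $g$ [2], affine constraints [7], and a smooth $f$ with $B$ of full row rank [3], [4]. For smooth problems, Kovalev and Borodich [5] obtained the separate counts $a,b,c$, with matching lower bounds for linear-span methods. Podlipnova et al. [6] treat nonlinear coupling and prove randomized lower bounds in the smooth strongly-convex-strongly-concave case. Dual error bounds were used with exact primal solves in [8].

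These results leave three gaps.

1. In the generality of [1], the primal cost is a product of two condition-number factors and a logarithm.
2. The separated bounds of [5], [6] do not cover proximal oracles.
3. The lower bounds of [5], [6] treat one oracle at a time and do not involve $L_\psi$.

This leads to the following question: *which combinations of oracle counts are sufficient for (P1), and which are necessary?*

**Our answer has two parts.**

1. We introduce a restarted multirate method (RMM) with two modes, P and D. Under dual quadratic growth they attain the last two rows of Table I. Each mode improves [1, Theorem 3] under a weaker hypothesis.
2. We prove a lower bound that couples the oracle counts. It shows that for $b\le as$ these two rows generate all achievable budgets, even for randomized methods with arbitrary queries.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $f^*$ is the Fenchel conjugate, and $\log$ is the natural logarithm. We write $\Phi^*=\min\Phi$, $Y^*=\arg\min\Phi$ and $x(y)=\arg\min_x\{f(x)+y^\top Bx\}$, so that $\nabla\psi(y)=-Bx(y)$. The oracles are numbered $1,\dots,5$ in the column order of Table I. Inequalities between vectors are componentwise.

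## II. Linear Convergence of RMM under Assumptions 1 and 2

**Assumption 1.** $f_1$ is $L_x$-smooth and $\mu_x$-strongly convex with $\mu_x>0$, and $g_1$ is convex and $L_y$-smooth. The functions $f_2,g_2$ are proper, closed and convex. Moreover, $\|B\|\le\sigma$ and $\psi$ is $L_\psi$-smooth.

**Assumption 2.** $Y^*\ne\emptyset$, and there is $\mu>0$ such that $\Phi(y)-\Phi^*\ge\frac\mu2\operatorname{dist}^2(y,Y^*)$ for all $y$.

The condition on $\psi$ only names a constant. Assumption 2 holds whenever $\psi+g_1$ is $\mu$-strongly convex. We take $L_\psi\le\sigma^2/\mu_x$ and then enlarge the constants, if necessary, so that
$$L_x\ge2\mu_x,\qquad L_y\ge2\mu,\qquad \mu\le L_\psi\le\sigma^2/\mu_x .$$
Thus $a,c\ge\sqrt2$ and $1\le s\le b$ throughout.

The saddle points of $\mathcal L$ form a set $\{x^*\}\times Y^*$. We measure the error by
$$R(x,y)=\|x-x^*\|_\star^2+\mu\operatorname{dist}^2(y,Y^*),\qquad \|x\|_\star^2=\mu_x\|x\|^2+\frac{\|Bx\|^2}{L_\psi}.$$

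**Inner solver.** Let $\mathrm{In}(x,y)$ be the result of $\lceil16a\rceil$ FISTA steps [9] with stepsize $1/L_x$, applied to $f+\langle B^\top y,\cdot\rangle$ from $x$.

**Epochs.** An epoch builds a piecewise constant path $z(t)$, $t\in[0,1)$, from an initial point $z^0$. The vector $z$ consists of blocks $z_i$, each with a weight $\lambda_i>0$ and a closed convex function $r_i$. Put $|z|^2=\sum_i\lambda_i\|z_i\|^2$ and $r(z)=\sum_ir_i(z_i)$. We use the same weighted norm on subvectors.

The path is driven by several *terms*. A term $e$ acts on a subvector $z_e$ and has its own grid $t_k=(k/K_e)^2$, $0\le k\le K_e$. Its cell lengths are $h_k=t_k-t_{k-1}$. We suppress the dependence of $t_k,h_k$ on $e$. Define
$$z_e^k=\frac1{h_k}\int_{t_{k-1}}^{t_k}z_e(t)\,dt,\qquad \bar z_e^k=\frac1{t_k}\int_0^{t_k}z_e(t)\,dt,\qquad \hat z_e^k=\frac{t_{k-1}\bar z_e^{k-1}+h_kz_e^{k-1}}{t_k},$$
and $d_e^k=z_e^k-z_e^{k-1}$, with $\bar z_e^0=z_e^0$, $d_e^0=0$ and $h_0=0$. At time $t_{k-1}$ the term computes a vector $u_e^k$ from the past, by one of three rules.

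- *Gradient term* for a smooth convex function $F$: $u_e^k=\nabla F(\hat z_e^k)$.
- *Coupling term* $\langle\eta,C\zeta\rangle$ on two blocks $z_e=(\zeta,\eta)$: $u_e^k=S\big(z_e^{k-1}+\frac{h_{k-1}}{h_k}d_e^{k-1}\big)$, where $S(\zeta,\eta)=(C^\top\eta,-C\zeta)$.
- *Conjugate term* on the block $y$: $x^k=\mathrm{In}(x^{k-1},\hat z_e^k)$ and $u_e^k=-Bx^k$.

With $\gamma=1/100$, the path is
$$z(t)=\arg\min_z\Big\{r(z)+\sum_e\Big(\langle u_e^k,z_e\rangle+\frac{\gamma}{2h_k}|z_e-z_e^{k-1}|^2\Big)\Big\},\tag{2}$$
where, for each $e$, the index $k$ is determined by $t\in[t_{k-1},t_k)$. Problem (2) separates over the blocks. A block changes only at the grid points of the terms that act on it, and each change costs one proximal call. An epoch is therefore a finite computation.

**Mode P** uses the lifted function
$$\mathcal M(x,w;v,y)=f(x)+\langle v,Bx-w\rangle+\langle y,w\rangle-g(y).$$
The blocks are $(x,v,w,y)$, with weights $(\mu_x,\mu,1/L_\psi,\mu)$, functions $(f_2,0,0,g_2)$ and initial point $(x^0,y^0,Bx^0,y^0)$. There are five terms:

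| Term | gradient of $f_1$ | $\langle v,Bx\rangle$ | $\langle v,-w\rangle$ | $\langle y,w\rangle$ | gradient of $g_1$ |
|---|---|---|---|---|---|
| $K_e$ | $\lceil20a\rceil$ | $\lceil400b\rceil$ | $\lceil400s\rceil$ | $\lceil400s\rceil$ | $\lceil20c\rceil$ |

**Mode D** has the single block $y$, with weight $\mu$, function $g_2$ and initial point $y^0$. Its terms are the gradient of $g_1$, with $K_e=\lceil20c\rceil$, and the conjugate term started at $x^0$, with $K_e=\lceil40s\rceil$.

> **Algorithm 1** (RMM-P and RMM-D)
>
> **Input:** $(x_0,y_0)$, a mode, and an integer $J\ge1$.
>
> **For** $j=0,\dots,J-1$:
> 1. Run one epoch from $(x^0,y^0)=(x_j,y_j)$.
> 2. Set $y_{j+1}=\int_0^1y(t)\,dt$ and $x_{j+1}=\mathrm{In}(x_j,y_{j+1})$.
>
> **Output:** $(x_J,y_J)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*
$$n_{\rm P}=(a,\ a+b,\ b,\ c,\ s+c),\qquad n_{\rm D}=(as,\ as,\ s,\ c,\ s+c).$$
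*In both modes,*
$$R(x_J,y_J)\le2^{-J}R(x_0,y_0),\qquad \Phi(y_J)-\Phi^*\le2^{-J-4}R(x_0,y_0).$$
*The vector of oracle counts is at most $804\,J\,n_{\rm P}$ for RMM-P and at most $804\,J\,n_{\rm D}$ for RMM-D.*

*Proof.* See Appendix A. ∎

**Remark 1.** With $L_\psi=\sigma^2/\mu_x$, RMM needs no constants beyond those used in [1]. In that case $R$ is within a factor two of $\mu_x\|x-x^*\|^2+\mu\operatorname{dist}^2(y,Y^*)$. In general the factor is at most $1+b^2/s^2$, and it affects only the argument of the logarithm.

**Remark 2.** The proof uses quadratic growth only on the set $\{\Phi-\Phi^*\le R(x_0,y_0)/32\}$. By the error bound of [15], the theorem therefore applies to feasible strongly convex quadratic programs with linear inequality constraints of any rank.

**Remark 3.** The epoch builds on known devices. Running oracles at different rates comes from gradient sliding [10], [5]. Zhang and Jaillet [11] use averages over several time scales with a mixture of proximal terms. The gradient rule is the form of Nesterov's acceleration in [12], and the coupling rule is a reflected step as in [13]. Removing inner-loop logarithms by a relative error criterion is in the spirit of [14].

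## III. Lower Bounds for the Dual-Strongly-Convex Case

Mode P saves gradients of $f_1$, while mode D saves products with $B$. We now show that these savings cannot be combined or interpolated.

Fix the constants in Assumptions 1 and 2. Call $N\in\mathbb Z_{\ge0}^5$ *$\epsilon$-achievable* if some method, possibly randomized, has the following property. On every instance with these constants, in every dimension and from every $(x_0,y_0)$, it makes at most $N_j$ calls to oracle $j$ and returns $(x,y)$ with $\mathbb E R(x,y)\le\epsilon R(x_0,y_0)$. Query points and proximal stepsizes are arbitrary, and the gradient oracles may also return function values.

**Theorem 2.** *Let $b\le as$, $0<\epsilon\le e^{-20}$ and $\tau=\frac1{12}\log\frac1\epsilon$. Every $\epsilon$-achievable $N$ satisfies*
$$N\ge\tau\,\big(a,\ \max(a,b),\ s,\ c,\ \max(s,c)\big)\tag{3}$$
*and*
$$\frac{2\min(N_1,N_2)}{as}+\frac{N_3}{b}\ge\tau.\tag{4}$$
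*Consequently,*
$$N\ge\tfrac1{48}\log(1/\epsilon)\,n_{\rm P}\qquad\text{or}\qquad N\ge\tfrac1{48}\log(1/\epsilon)\,n_{\rm D}.$$
*This holds even if the method only has to solve instances in which $g_1$ is $\mu$-strongly convex.*

*Proof.* See Appendix B. ∎

Li and Li [1] group oracles 1 and 2 as $\mathcal A$, and oracles 3, 4 and 5 as $\mathcal B$. For this grouping the restriction $b\le as$ disappears.

**Corollary 1.** *Let $0<\epsilon\le e^{-20}$.*

1. *For all parameter values, and up to absolute constant factors, the achievable pairs $(N_{\mathcal A},N_{\mathcal B})$ are exactly those that dominate*
$$(a+b,\ b+c)\log\tfrac1\epsilon\qquad\text{or}\qquad(as,\ s+c)\log\tfrac1\epsilon.$$
2. *If $b\le as$ and a call to oracle $j$ costs $\pi_j>0$, the optimal worst-case total cost is $\Theta\big(\min(\pi^\top n_{\rm P},\pi^\top n_{\rm D})\log\frac1\epsilon\big)$.*

*Proof.* See Appendix C. ∎

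**Remark 4.** The condition $b\le as$ says that $L_\psi\in[\sigma^2/L_x,\sigma^2/\mu_x]$. It holds for the default choice of $L_\psi$. It is also automatic when $f_2=0$ and $\sigma=\|B\|$, because $f^*$ is then $1/L_x$-strongly convex.

**Remark 5.** Quadratic chains are classical [16], as is dividing their links between oracles [17], [5]. The new feature behind (4) is that $f_1$ and $B$ act in parallel on one chain, at different ranges. The function $f_1$ links neighbors, while $B$ links coordinates about $as/b$ apart. The short links keep $\psi$ smooth, and the long links slow the decay of the solution. Long links are used for a different purpose in the nonlinear instance of [6]. Our treatment of randomized queries follows the Krylov simulation idea of [18].

## IV. Discussions

The following comparisons omit the factor $\log(1/\epsilon)$.

1. **The dual-strongly-convex case.** RMM-P lowers the number of gradients of $f_1$ in [1] from $\tilde O(a(b+c))$ to $O(a)$. It lowers the number of proximal calls for $f_2$ to $O(a+b)$, and no other count increases in order. Running iDAPG with the sharper constant $L_\psi+L_y$ would give $\tilde O(a(s+c))$ calls to $\mathcal A$ and $O(s+c)$ products. RMM-D lowers these to $O(as)$ and $O(s)$.

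2. **The full-rank case.** If $f_2=0$ and $B$ has full row rank, one may take $\mu=\lambda_{\min}(BB^\top)/L_x$ by [1, Lemma 1]. For arbitrary $g_2$, RMM-P then uses $O(a)$ gradients of $f_1$ and $O(a\sqrt{\kappa_B})$ products. The methods of [3], [4] use $O(a\sqrt{\kappa_B}+\kappa_B)$ of each. The mixed case of [1, Assumption 2], where $g_1$ has a quadratic part $\frac12y^\top Py$, is covered with $\mu=\lambda_{\min}(BB^\top+L_xP)/L_x$.

3. **The smooth case.** Under the assumptions of [5], RMM-P reproduces the known counts $a,b,c$. When $s\ll b$, RMM-D uses fewer products than the lower bounds of [5], [6]. There is no contradiction, since those bounds leave $L_\psi$ unrestricted.

4. **No method is best for all oracles.** Take $a=s=n$, $b=n^{3/2}$ and $c=O(1)$. Theorem 3 of [1] gives $(N_1,N_3)=(\tilde O(n^{5/2}),O(n^{3/2}))$. Our two modes give the orders $(n,n^{3/2})$ and $(n^2,n)$. Each count can thus be made $O(n)$. By (4), however, $N_1=o(n^2)$ and $N_3=o(n^{3/2})$ cannot hold together.

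**Remark 6.** For $b>as$, Theorem 1 and Corollary 1(1) still hold, but we do not determine the finer five-oracle region. RMM needs the problem constants as input, and we have not optimized its numerical constants.

## References

[1] J. Li and X. Li, "Dual acceleration for minimax optimization: Linear convergence under relaxed assumptions," arXiv:2505.02115.

[2] H. Luo, "Accelerated primal-dual proximal gradient splitting methods for convex-concave saddle-point problems," arXiv:2407.20195.

[3] L. Condat, A. Sadiev, and P. Richtárik, "A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization," arXiv:2604.09245.

[4] A. Sadiev, L. Condat, and P. Richtárik, "A unified primal-dual recipe for accelerating three-operator splitting methods," arXiv:2605.26985.

[5] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

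[6] I. Podlipnova et al., "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.

[7] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," AISTATS, 2022.

[8] I. Necoara and A. Patrascu, "Iteration complexity analysis of dual first order methods for conic convex programming," arXiv:1409.1462.

[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[10] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[11] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[12] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, 2006.

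[13] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, 2020.

[14] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," ICML, 2022.

[15] W. Li, "Error bounds for piecewise convex quadratic programs and applications," *SIAM J. Control Optim.*, 1995.

[16] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599.

## Appendix A. Proof of Theorem 1

Let $\Delta(x,y)=f(x)+y^\top Bx+\psi(y)\ge0$. This is the suboptimality of $x$ in the problem that defines $x(y)$.

**Lemma 1.** *For $x\in\operatorname{dom}f$, $y^*\in Y^*$ and all $y,y'$,*
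$$\mu_x\|x-x(y)\|^2\le2\Delta(x,y),\qquad \|x-x(y)\|_\star^2\le4\Delta(x,y),\tag{5}$$
$$\Delta(x,y')\le2\Delta(x,y)+L_\psi\|y'-y\|^2,\tag{6}$$
$$\Delta(x^*,y)\le\tfrac{L_\psi}2\|y-y^*\|^2,\qquad \Delta(x^*,y)\le\Phi(y)-\Phi^*.\tag{7}$$
*For every $x\in\mathbb R^{d_x}$, the point $x^+=\mathrm{In}(x,y)$ satisfies*
$$\Delta(x^+,y)\le\frac{\mu_x}{128}\|x-x(y)\|^2\le\frac{\mu_x}{64}\|x^+-x\|^2.\tag{8}$$

*Proof.* Strong convexity of $f$ gives the first part of (5). The function $\Delta(x,\cdot)$ is nonnegative and $L_\psi$-smooth, with gradient $B(x-x(y))$. Hence $\|B(x-x(y))\|^2\le2L_\psi\Delta(x,y)$, which gives the second part. The same bound, the descent lemma and Young's inequality give (6).

The function $\Delta(x^*,\cdot)$ attains its minimum $0$ at $y^*$, which gives the first part of (7). For $y\in\operatorname{dom}g$ we have $\Delta(x^*,y)=\mathcal L(x^*,y)+\Phi(y)$ and $\mathcal L(x^*,y)\le\mathcal L(x^*,y^*)=-\Phi^*$. This gives the second part, which is trivial for other $y$.

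By [9, Theorem 4.4], the suboptimality after $k$ FISTA steps is at most $2L_x\|x-x(y)\|^2/(k+1)^2$. This is the first inequality in (8). With (5) it gives $\|x^+-x(y)\|\le\frac18\|x-x(y)\|$. Hence $\|x-x(y)\|\le\frac87\|x^+-x\|$, and the second inequality follows. ∎

Now fix one epoch. Let $R_0=R(x^0,y^0)$, let $y^*$ be the projection of $y^0$ onto $Y^*$, and let $\bar z=\int_0^1z(t)\,dt$. For a comparison point $z\in\operatorname{dom}r$, define
$$D_e=|z_e^{K_e}-z_e|^2+\sum_{k=1}^{K_e}|d_e^k|^2,\qquad W_e=\sum_{k=1}^{K_e}h_k\langle u_e^k,z_e^k-z_e\rangle+\frac\gamma2D_e .$$

**Lemma 2.** *In both modes, $r(\bar z)-r(z)+\sum_eW_e\le\gamma|z-z^0|^2$.*

*Proof.* The optimality condition of (2) gives
$$r(z(t))-r(z)+\sum_e\langle u_e^k,z_e(t)-z_e\rangle\le\sum_e\frac{\gamma}{2h_k}\Big(|z_e-z_e^{k-1}|^2-|z_e-z_e(t)|^2-|z_e(t)-z_e^{k-1}|^2\Big).$$
Integrate over $[0,1)$, splitting the integral of each summand along the grid of its own term. By Jensen's inequality, $\int_0^1 r(z(t))\,dt\ge r(\bar z)$. Again by Jensen's inequality, cell $k$ of term $e$ contributes to the right side at most
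$$\frac\gamma2\big(|z_e-z_e^{k-1}|^2-|z_e-z_e^k|^2-|d_e^k|^2\big).$$
The sum over $k$ equals $\frac\gamma2(|z_e-z_e^0|^2-D_e)$. Exactly two terms act on each block, so $\sum_e|z_e-z_e^0|^2=2|z-z^0|^2$. ∎

**Lemma 3.** *The terms of RMM satisfy the following bounds.*

1. *For a gradient term, $W_e\ge F(\bar z_e)-F(z_e)$.*
2. *For a coupling term, $W_e\ge\langle\eta,C\bar\zeta\rangle-\langle\bar\eta,C\zeta\rangle$.*
3. *For the conjugate term, $W_e\ge\psi(\bar y)-\psi(y)-\gamma R_0$.*

*Proof.* We drop the index $e$. The definitions give
$$h_k\le\frac2K,\qquad\frac{h_k^2}{t_k}\le\frac4{K^2},\qquad t_k\bar z^k=t_{k-1}\bar z^{k-1}+h_kz^k,\qquad\bar z^k-\hat z^k=\frac{h_k}{t_k}d^k,$$
and $t_k\le4t_{k-1}$ for $k\ge2$.

*Part 1.* The function $F$ is $\Lambda$-smooth for $|\cdot|$, where $\Lambda=a^2$ or $c^2$, and $K\ge20\sqrt\Lambda$. Let $\ell_k\le F$ be the tangent of $F$ at $\hat z^k$. Then
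$$\begin{aligned}t_kF(\bar z^k)&\le t_k\ell_k(\bar z^k)+\frac{2\Lambda}{K^2}|d^k|^2\\&\le t_{k-1}F(\bar z^{k-1})+h_kF(z)+h_k\langle u^k,z^k-z\rangle+\frac\gamma2|d^k|^2 .\end{aligned}$$
Summing over $k$ proves the claim.

*Part 2.* The map $S$ is skew-symmetric. By the choice of weights, $\langle Sz',z''\rangle\le\Lambda|z'||z''|$ for all $z',z''$, where $\Lambda=b$ or $s$, and $K\ge400\Lambda$. Since $h_k(Sz^k-u^k)=S(h_kd^k-h_{k-1}d^{k-1})$, summation by parts gives
$$\begin{aligned}\sum_kh_k\langle Sz^k-u^k,z^k-z\rangle&=h_K\langle Sd^K,z^K-z\rangle-\sum_{k=1}^{K-1}h_k\langle Sd^k,d^{k+1}\rangle\\&\le\frac{2\Lambda}KD\le\frac\gamma2D .\end{aligned}$$
Thus $W\ge\sum_kh_k\langle Sz^k,z^k-z\rangle=\langle Sz,\bar z\rangle$, as claimed.

*Part 3.* Here $z=y$. The function $\ell_k=\psi-\Delta(x^k,\cdot)$ is an affine minorant of $\psi$ with gradient $u^k$. Put
$$U_k=\Delta(x^k,\bar y^k),\quad V_k=\Delta(x^k,\bar y^{k-1}),\quad \Sigma_U=\sum_{k=1}^Kt_kU_k,\quad\Sigma_V=\sum_{k=2}^Kt_{k-1}V_k .$$
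Since $h_k\ell_k(y^k)=t_k\ell_k(\bar y^k)-t_{k-1}\ell_k(\bar y^{k-1})$, telescoping gives
$$\sum_kh_k\langle u^k,y^k-y\rangle\ge\psi(\bar y)-\psi(y)-(\Sigma_U-\Sigma_V).\tag{9}$$
By (6),
$$t_kU_k\le2t_k\Delta(x^k,\hat y^k)+\frac{4s^2}{K^2}|d^k|^2.\tag{10}$$
For $k\ge2$, apply (8) and then use (5) to compare both $x^k$ and $x^{k-1}$ with $x(\bar y^{k-1})$:
$$2t_k\Delta(x^k,\hat y^k)\le\frac{t_{k-1}}8\mu_x\|x^k-x^{k-1}\|^2\le\frac{t_{k-1}}2(V_k+U_{k-1}).$$
For $k=1$ we have $\hat y^1=y^0$ and $t_1=K^{-2}$. By (8), (5) and (7),
$$\Delta(x^1,y^0)\le\frac{2\mu_x\|x^0-x^*\|^2+2L_\psi\|y^0-y^*\|^2}{128}\le\frac{s^2R_0}{64}.$$
Summing (10) therefore yields
$$\Sigma_U\le\frac{\Sigma_U+\Sigma_V}2+\frac{s^2R_0}{32K^2}+\frac{4s^2}{K^2}D .$$
As $K\ge40s$, we get $\Sigma_U-\Sigma_V\le\gamma R_0+\frac\gamma2D$. Inserting this in (9) proves the claim. ∎

*Proof of Theorem 1.* Let $G=\Phi(\bar y)-\Phi^*$, which is finite because $\bar y\in\operatorname{dom}g_2$. Let $\tilde x=x(\bar y)$. By (5) and (7),
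$$\|\tilde x-x^*\|_\star^2\le4G,\qquad \|\tilde x-x^0\|_\star^2+2\mu\|y^0-y^*\|^2\le2R_0+8G.\tag{11}$$

In mode D, Lemmas 2 and 3 with $z=y^*$ give $G\le2\gamma R_0$.

In mode P, the same lemmas give
$$\mathcal M(\bar x,\bar w;v,y)-\mathcal M(x,w;\bar v,\bar y)\le\gamma|z-z^0|^2$$
for every $z=(x,v,w,y)\in\operatorname{dom}r$. Choose $z=(\tilde x,y^*,B\tilde x,y^*)$. The first value of $\mathcal M$ is then $\mathcal L(\bar x,y^*)\ge-\Phi^*$. The second is $\mathcal L(\tilde x,\bar y)=-\Phi(\bar y)$. With (11), this gives $G\le\gamma(2R_0+8G)$.

So $G\le R_0/32$ in both modes. For $x^+=\mathrm{In}(x^0,\bar y)$, inequalities (5), (8) and (11) give $\|x^+-\tilde x\|_\star^2\le(2R_0+8G)/32$. Assumption 2 gives $\mu\operatorname{dist}^2(\bar y,Y^*)\le2G$. Hence
$$R(x^+,\bar y)\le\frac{2R_0+8G}{16}+8G+2G=\frac{R_0}8+\frac{21}2G\le\frac{R_0}2 .$$
Both convergence bounds follow by induction.

It remains to count the calls in one pass of Algorithm 1. In mode P, the block $x$ is computed at most $\lceil20a\rceil+\lceil400b\rceil$ times, and the block $y$ at most $\lceil400s\rceil+\lceil20c\rceil$ times. The blocks $v,w$ need no proximal oracle. Including $Bx^0$ and the final call of $\mathrm{In}$, the counts are at most
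$$(38a,\ 38a+401b,\ 804b,\ 21c,\ 401s+21c).$$
In mode D, $\mathrm{In}$ is called at most $42s$ times, with at most $17a$ steps each. The counts are at most
$$(714as,\ 714as,\ 83s,\ 21c,\ 41s+21c).\qquad∎$$

## Appendix B. Proof of Theorem 2

Consider an instance of the class in which $f_1,g_1$ are quadratic, $g_1$ is $\mu$-strongly convex, and $f_2,g_2$ are indicators of linear subspaces (possibly the whole space). Every oracle is then an affine map. Give each coordinate of $x$ and $y$ a nonnegative integer *level*. We say that the levels have *type* $(\rho_0,\delta)$, where $\delta\in\mathbb Z_{\ge0}^5$, if:

- the linear terms of $f_1$ and $g_1$ are supported on levels at most $\rho_0$;
- the matrix of oracle $j$ links only coordinates whose levels differ by at most $\delta_j$.

The subscript $>\rho$ denotes restriction to the coordinates of level greater than $\rho$.

**Lemma 4.** *If $N$ is $\epsilon$-achievable and $\rho=\rho_0+\delta^\top N$, then*
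$$\mu_x\|x^*_{>\rho}\|^2+\mu\|y^*_{>\rho}\|^2\le2\epsilon R(0,0).$$

*Proof.* Let $T=1+\sum_jN_j$ and $M=2T(d_x+d_y)$. Form the direct sum of $M$ copies of the instance, keeping the linear terms only in the first copy. Its variables are matrices with $M$ columns, and their rows inherit the levels. The linear part of each oracle acts by left multiplication. The constants and $R(0,0)$ are unchanged, and the solution is $(x^*\mathbf e_1^\top,y^*\mathbf e_1^\top)$.

Rotate the whole primal and dual spaces by independent Haar-distributed orthogonal maps. Run the method from the origin on the rotated instance, conditioning on its random seed. A call is answered by rotating the query back, evaluating the unrotated oracle, and rotating the result. We treat the output as a final query in each space.

We reveal each rotation $Q$ only as needed. Suppose it has been revealed on a subspace $E$, initially $\{0\}$. Given the revealed data, its restriction to $E^\perp$ is a uniformly random isometry onto $(QE)^\perp$, independently for the two rotations. This follows by induction from the invariance of Haar measure, since each vector to be rotated is determined by the revealed data.

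Hence the preimage of a query is a known element of $E$ plus a vector of known length and uniform direction in $E^\perp$. We generate that direction by projecting a fresh standard Gaussian matrix onto $E^\perp$, and we add the preimage to $E$. The preimage determines the unrotated answer and any function value. We add that answer to the revealed subspace of its own space, and draw its image using separate randomness. This procedure has the same law as the original interaction.

Draw $T$ Gaussian matrices for each space in advance, and let $\mathcal W\subset\mathbb R^M$ be the span of all their rows. Let $\rho'$ be $\rho_0$ plus the sum of $\delta_j$ over the calls made so far. We claim that, for every element of either revealed subspace, all rows of level greater than $\rho'$ lie in $\mathcal W$.

A preimage is a linear combination of an element of $E$ and one of the Gaussian matrices, so adding it preserves the claim. In an answer of oracle $j$, a row of level greater than $\rho'+\delta_j$ is a linear combination of input rows of level greater than $\rho'$. So adding the answer also preserves the claim.

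Thus all rows of level greater than $\rho$ in the unrotated output lie in $\mathcal W$. The error of the output is therefore at least
$$\big(\mu_x\|x^*_{>\rho}\|^2+\mu\|y^*_{>\rho}\|^2\big)\operatorname{dist}^2(\mathbf e_1,\mathcal W).$$
The law of $\mathcal W$ is rotation invariant and $\dim\mathcal W\le M/2$. Hence $\mathbb E\operatorname{dist}^2(\mathbf e_1,\mathcal W)\ge\frac12$. On the other hand, the expected error is at most $\epsilon R(0,0)$ for each pair of rotations. Averaging over the rotations proves the lemma. ∎

**The hard instances.** Fix $\alpha,\beta\ge0$, not both zero, and an integer $m\ge1$. Indices run over $\mathbb Z_n$ with $n$ large, and $|i|$ is the cyclic distance from $i$ to $0$. Define the symmetric matrices $A_j$ by $\zeta^\top A_j\zeta=\sum_i(\zeta_i-\zeta_{i+j})^2$. The Cauchy–Schwarz inequality gives
$$A_m\preceq4I,\qquad A_m\preceq m^2A_1.\tag{12}$$
Let $\theta>0$ solve
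$$\alpha(\cosh\theta-1)+\beta(\cosh m\theta-1)=1.\tag{13}$$
Since $\cosh t-1\ge t^2/2$, we have $\theta^2\le2/(\alpha+\beta m^2)$. Set
$$\xi_i=e^{-\theta i}+e^{-\theta(n-i)}\quad(0\le i\le n),\qquad \omega=(2I+\alpha A_1+\beta A_m)\xi .$$
The vector $\xi$ is well defined on $\mathbb Z_n$ because $\xi_0=\xi_n$. By (13), $\omega_i=0$ whenever $|i|\ge m$.

For $x=(p,q)$ and $p,q,y\in\mathbb R^{\mathbb Z_n}$, the *primal instance* is
$$\begin{gathered}f_1(x)=\frac{\mu_x}2\Big(\|x\|^2+\alpha\sum_i(q_i-p_{i+1})^2\Big)-\mu_x\omega^\top q,\qquad f_2=\text{indicator of }\{p=q\},\\(Bx)_i=\sqrt{\beta\mu_x\mu}\,(q_i-p_{i+m}),\qquad g_1(y)=\frac\mu2\|y\|^2,\qquad g_2=0 .\end{gathered}$$
We call it admissible if $\alpha\le a^2/4$, $\beta\le b^2/2$, and either $\beta m^2\le s^2\alpha$ or $\beta\le s^2/2$.

The *dual instance* is obtained by exchanging $(x,f_1,f_2,\mu_x,B)$ with $(y,g_1,g_2,\mu,B^\top)$ in these formulas. We call it admissible if $\alpha\le c^2/4$ and $\beta\le s^2/2$.

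We use two assignments of levels in the primal instance. In both, $q_i$ and $y_i$ have level $|i|$, and $\rho_0=m-1$.

- In the first, $p_i$ has level $|i|$, and $\delta=(1,0,m,0,0)$.
- In the second, $p_i$ has level $|i-1|$, and $\delta=(0,1,m-1,0,0)$.

We may take $\delta_1=0$ if $\alpha=0$, and $\delta_3=0$ if $\beta=0$. The same statements hold for the dual instance, with oracles $1,2$ exchanged with $4,5$.

**Lemma 5.** *Let $N$ be $\epsilon$-achievable with $\epsilon\le e^{-20}$. For every admissible instance and either assignment of levels,*
$$m+\delta^\top N\ge2\sqrt{\alpha+\beta m^2}\,(\tau+1).$$

*Proof.* *Step 1: the instances belong to the class.* In the primal instance, the differences $q_i-p_{i+1}$ involve disjoint pairs of coordinates, and so do the differences $q_i-p_{i+m}$. Hence the Hessian of $f_1$ lies between $\mu_xI$ and $\mu_x(1+2\alpha)I\preceq L_xI$, and $\|B\|^2=2\beta\mu_x\mu\le\sigma^2$.

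On $\operatorname{dom}f$ write $x=(\zeta,\zeta)$. As a function of $\zeta$, $f$ has Hessian $\mu_x(2I+\alpha A_1)$, and $\|Bx\|^2=\beta\mu_x\mu\,\zeta^\top A_m\zeta$. So $\psi$ is $L_\psi$-smooth exactly when
$$\beta A_m\preceq s^2(2I+\alpha A_1).$$
This follows from admissibility and (12).

In the dual instance, $g_1$ is $L_y$-smooth by the same argument. Also $\|B\|^2\le\mu_xL_\psi\le\sigma^2$, so $\psi(y)=\|B^\top y\|^2/(2\mu_x)$ is $L_\psi$-smooth. In both instances $g_1$ is $\mu$-strongly convex, so Assumption 2 holds.

*Step 2: the solution.* Eliminating $y$ from the primal instance leaves
$$\min_\zeta\ \frac{\mu_x}2\zeta^\top(2I+\alpha A_1+\beta A_m)\zeta-\mu_x\omega^\top\zeta .$$
Thus $x^*=(\xi,\xi)$ and $y^*=Bx^*/\mu$. In the dual instance, likewise, $y^*=(\xi,\xi)$ and $x^*=-B^\top y^*/\mu_x$.

Put $\nu=\mu_x$ in the primal case and $\nu=\mu$ in the dual case. Using $L_\psi\ge\mu$ in the former and $\|B\|^2\le\mu_xL_\psi$ in the latter, we get
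$$R(0,0)\le2\nu\|\xi\|^2+2\nu\beta\,\xi^\top A_m\xi .$$
Ratios of neighboring entries of $\xi$ lie in $[e^{-\theta},e^\theta]$. Therefore
$$(\xi_i-\xi_{i+m})^2\le2(\cosh m\theta-1)\,\xi_i\xi_{i+m}.$$
Summing over $i$ and using (13) gives $\beta\xi^\top A_m\xi\le2\|\xi\|^2$. Since $\|\xi\|^2\le4/(1-e^{-2\theta})$,
$$R(0,0)\le\frac{24\,\nu}{1-e^{-2\theta}} .$$

*Step 3: the tail.* Neither $\theta$ nor $\rho=m-1+\delta^\top N$ depends on $n$. For large $n$,
$$\sum_{|i|>\rho}\xi_i^2\ge2\sum_{\rho<i<n/2}e^{-2\theta i}\ge\frac{e^{-2\theta(\rho+1)}}{1-e^{-2\theta}} .$$
Keeping only the coordinates $q_i$ in Lemma 4 gives $e^{-2\theta(\rho+1)}\le48\epsilon$. Hence
$$m+\delta^\top N\ge\sqrt{\frac{\alpha+\beta m^2}8}\,\log\frac1{48\epsilon}\ge2\sqrt{\alpha+\beta m^2}\cdot\frac16\log\frac1{48\epsilon}.$$
Finally, $\frac16\log\frac1{48\epsilon}\ge\tau+1$, because $\log48<4$ and $\log\frac1\epsilon\ge20$. ∎

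*Proof of Theorem 2.* For $m=1$ and $2\sqrt{\alpha+\beta}\ge1$, Lemma 5 gives $\delta^\top N\ge2\sqrt{\alpha+\beta}\,\tau$. The following choices are admissible, the third because $b\le as$.

| Instance | $(\alpha,\beta)$ | Levels | Conclusion |
|---|---|---|---|
| primal | $(a^2/4,\ 0)$ | first, second | $N_1\ge a\tau$, $N_2\ge a\tau$ |
| primal | $(0,\ s^2/4)$ | first | $N_3\ge s\tau$ |
| primal | $(a^2/4,\ b^2/4)$ | second | $N_2\ge b\tau$ |
| dual | $(c^2/4,\ 0)$ | first, second | $N_4\ge c\tau$, $N_5\ge c\tau$ |
| dual | $(0,\ s^2/4)$ | second | $N_5\ge s\tau$ |

This proves (3).

For (4), take the primal instance with $\alpha=a^2/4$, $\beta=b^2/4$ and $m=\lfloor as/b\rfloor\ge1$. It is admissible because $\beta m^2\le s^2\alpha$. The two assignments of levels together give
$$m+\min(N_1,N_2)+mN_3\ge bm(\tau+1).$$
Dividing by $bm$ and using $b\ge1$ and $bm\ge as/2$ gives (4).

If $N_3\ge b\tau/2$, then (3) gives $N\ge\frac\tau2n_{\rm P}$. Otherwise (4) gives $\min(N_1,N_2)\ge as\tau/4$, and then (3) gives $N\ge\frac\tau4n_{\rm D}$. ∎

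## Appendix C. Proof of Corollary 1

The upper bounds follow from Theorem 1 with $J=\lceil\log_2(1/\epsilon)\rceil$.

*Part 1.* A method with grouped budget $(N_{\mathcal A},N_{\mathcal B})$ obeys the budget $(N_{\mathcal A},N_{\mathcal A},N_{\mathcal B},N_{\mathcal B},N_{\mathcal B})$. If $b\le as$, Theorem 2 gives the lower bound directly. If $b>as$, apply Theorem 2 to the subclass with $\sigma$ replaced by $\sqrt{L_xL_\psi}$, for which $b$ becomes $as$. Then (3) gives $N_{\mathcal A}\ge as\tau$ and $N_{\mathcal B}\ge\max(s,c)\tau$, which match RMM-D.

*Part 2.* A method whose total cost never exceeds $C$ obeys the budget $N_j=\lfloor C/\pi_j\rfloor$. By Theorem 2,
$$5C\ge\pi^\top N\ge\frac1{48}\min\big(\pi^\top n_{\rm P},\ \pi^\top n_{\rm D}\big)\log\frac1\epsilon.\qquad∎$$
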